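# CUTTING ALGORITHMS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES AND EQUILIBRIUM PROBLEMS IN $\mathbb R^d$ WITH A LYING ORACLE

Claude

*Autonomous unpublished manuscript*

This paper determines how many arbitrarily wrong oracle answers can be tolerated when pseudomonotone problems on a compact convex subset of $\mathbb R^d$ are solved to high accuracy. For a Lipschitz pseudomonotone variational inequality, any fraction $\alpha<1/2$ can be tolerated, and $(2d\log(2/\varepsilon))^{O_\alpha(\log 2d)}$ evaluations give an $\varepsilon$-solution. If the inequality shares a solution with a Lipschitz pseudomonotone equilibrium problem accessed through diagonal subgradients, the threshold for solving both is exactly $1/(d+2)$. At any fixed relative distance below it, a number of calls polynomial in $d$ and $\log(1/\varepsilon)$ suffices. Both thresholds are sharp already for convex minimization. Only oracle calls are counted.

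Keywords: Pseudomonotone variational inequality, pseudomonotone equilibrium problem, cutting plane, adversarial errors, half-space depth.

MSC2020: 47J25, 65K10, 90C33, 52A35.

## 1. Introduction

Let $C\subset\mathbb R^d$ be compact and convex, let $F:C\to\mathbb R^d$ be an operator and let $\varphi:C\times C\to\mathbb R$ be a bifunction. A point $x\in C$ is an $\varepsilon$-solution of the variational inequality if

$$\langle F(x),y-x\rangle\ge-\varepsilon,\quad\forall y\in C,\tag{1}$$

and an $\varepsilon$-solution of the equilibrium problem if

$$\varphi(x,y)\ge-\varepsilon,\quad\forall y\in C.\tag{2}$$

Solutions correspond to $\varepsilon=0$. We call $\varphi$ pseudomonotone if $\varphi(x,y)\ge0$ implies $\varphi(y,x)\le0$, and we call $F$ pseudomonotone if $\langle F(x),y-x\rangle$ has this property.

Guo, Yu and Zhu [7] seek a common solution by the shrinking projection technique of [17]. Values of $F$ and subgradients of $\varphi(x,\cdot)$ at $x$ produce half-spaces, and every half-space is kept forever. A single wrong half-space is therefore fatal. Their parameter conditions even allow one to occur, see Remark 3.2. Cutting plane methods have the same weakness, including the method of [1], which solves (1) in time polynomial in $d$ and $\log(1/\varepsilon)$.

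We ask whether the speed of cutting methods can be kept when a fixed fraction of the information is wrong. An algorithm makes $N$ oracle calls. An adversary who sees the whole computation replaces at most $K=\alpha N$ answers by arbitrary ones. Repeating each of the $M$ calls of an ordinary method and taking majorities tolerates only a fraction of about $1/(2M)$, which tends to zero with $\varepsilon$.

In one dimension this is a form of the classical problem of searching with lies [15], for which Spencer and Winkler [16] found the threshold $1/3$. In higher dimensions, corrupted cuts have been studied in contextual search and inverse optimization [4, 9, 13], where the goal is small regret.

We show that the two problems combined in [7] behave very differently. Under the Lipschitz conditions of Section 2, the following holds.

- For (1), the threshold is $1/2$ in every dimension. Below it, the number of calls is quasi-polynomial in $d$ and, for each $d$, polynomial in $\log(1/\varepsilon)$ (Theorem 3.1). No error bound or strong monotonicity is needed. This includes smooth convex minimization and smooth convex-concave saddle problems.
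- For (1) and (2) together, when a common solution exists and the oracle returns $F(x)$ and a diagonal subgradient, the threshold is $1/(d+2)$ (Theorems 3.2 and 3.3). It is also the exact threshold for Lipschitz convex minimization with a first-order oracle.

A cut through a well-chosen point may remove only $1/(d+1)$ of the weight of the candidates, so one lie can undo about $d$ true answers. To reach $1/2$, we cut along affine subspaces instead. Lemma 2.5 provides a subspace, of codimension proportional to the dimension, along which every cut removes almost half of the weight. Such a cut is found by a recursive call, and the recursion has logarithmic depth. Since the outcome of each call is certified by a single oracle answer, the cost of a lie does not multiply from level to level.

## 2. Notations and Lemmas

Throughout, $\varepsilon\in(0,1]$, $\eta\in(0,1/4]$, $\log$ is the binary logarithm and $proj_D$ is the metric projection onto $D$. The set $C$ is known to the algorithm and $0<\operatorname{diam}C\le1$. We use the following conditions, in which the constants are normalized by scaling.

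(A1): $F$ is pseudomonotone and $1$-Lipschitz on $C$, and $\|F\|\le1$.

(A2): $\varphi(x,x)=0$, $\varphi(x,\cdot)$ is convex and $\varphi(\cdot,y)$ is $1$-Lipschitz. A fixed map $\psi$ with $\|\psi\|\le1$ satisfies $\langle\psi(x),y-x\rangle\le\varphi(x,y)$ for all $x,y\in C$.

(A3): Some $x^\circ\in C$ satisfies $\langle F(x),x^\circ-x\rangle\le0$ and $\varphi(x,x^\circ)\le0$ for all $x\in C$.

Condition (A3) holds whenever $F$ and $\varphi$ are pseudomonotone and have a common solution.

An answer is *false* if it differs from the correct one. Every call counts separately, including repeated calls at one point. Reported vectors are projected onto the unit ball, which creates no new false answers. Computations with stored data are not counted.

**Lemma 2.1** ([8]). *A continuous operator $F$ on a nonempty compact convex set $D\subset\mathbb R^d$ admits a point $x^*\in D$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in D$.*

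**Lemma 2.2** ([14]). *Every Borel probability measure on $C$ has a centerpoint $z\in C$: each closed half-space containing $z$ has measure at least $1/(d+1)$.*

**Lemma 2.3** (Upper Bound Theorem, [12]). *An $r$-dimensional polytope with at most $n$ vertices has at most $2\binom{n-\lceil r/2\rceil}{\lfloor r/2\rfloor}$ facets.*

We replace the deletion of points by the reduction of weights, as in [10]. Let $D\subset C$ be compact and convex, of positive dimension. Given measurable *losses* $\ell_1,\ell_2,\ldots:D\to[0,1]$, the *current measure* $\nu_j$ is the probability measure on $D$ whose density is proportional to $\prod_{i<j}(1-\eta\ell_i)$. Volume is always taken in the affine hull of $D$.

**Lemma 2.4.** *Suppose that $\int\ell_j\,d\nu_j\ge t>0$ for $j=1,\dots,R$. Suppose also that, for some $y^*\in D$ and $\gamma\in(0,1)$, we have $\sum_j\ell_j(y)\le L$ whenever $y\in D$ and $\|y-y^*\|\le\gamma$. Then*

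$$R\le\frac1t\Big((1+\eta)L+\frac d\eta\ln\frac1\gamma\Big).$$

*Proof.* The mean of $\prod_{j\le R}(1-\eta\ell_j)$ over $D$ is at most $e^{-\eta tR}$. The set $y^*+\gamma(D-y^*)$ has relative volume at least $\gamma^d$. On this set the product is at least $(1-\eta)^L\ge e^{-\eta(1+\eta)L}$. Take logarithms. □

Lemma 2.2, applied to a projection, gives an affine subspace of codimension $q$ whose containing half-spaces all have measure at least $1/(q+1)$. Bukh, Matoušek and Nivasch [3] conjectured a much larger bound, and Magazinov and Pór [11] obtained a small improvement. We need a bound close to $1/2$ when $q$ is proportional to the dimension. The proof uses the sampling argument of Clarkson and Shor [5], see also [18].

**Lemma 2.5.** *Let $\kappa=\eta^2/(12\ln(8/\eta))$, and let $\nu$ be an absolutely continuous probability measure on $\mathbb R^r$, $r\ge1$. There is an affine subspace $A$ with $\dim A\le(1-\kappa)r$ such that every closed half-space containing $A$ has measure at least $1/2-\eta$. Consequently, every compact convex set disjoint from $A$ has measure at most $1/2+\eta$.*

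*Proof.* The last assertion follows from the first by strict separation. If $\kappa r\le1$, take a hyperplane that bisects $\nu$. Otherwise put

$$q=\lceil\kappa r\rceil\le2\kappa r,\quad j=q-1,\quad k=r-j,\quad m=\lfloor\eta r\rfloor\ge\eta r/2,\quad n=r+m.$$

Suppose that every affine subspace of dimension $k-1=r-q$ lies in a closed half-space of measure less than $1/2-\eta$. After translating the half-space inward, we may assume that its boundary contains the subspace.

Draw $n$ independent points from $\nu$. Almost surely they are in general position, and their convex hull is a simplicial polytope. Condition on any $k$ of the points and take such a half-space for their affine hull. With probability at least $(1/2+\eta)^{n-k}$, all other points lie outside it, and then the $k$ points span a face. Every such face lies in a facet, and a facet has $\binom rk$ faces with $k$ vertices. Taking expectations and using Lemma 2.3, we get

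$$\binom nk\Big(\frac12+\eta\Big)^{m+j}\le2\binom rk\binom{m+\lfloor r/2\rfloor}{m}.$$

Since $\binom nk\binom{m+j}{j}=\binom nr\binom rk$, it follows that

$$\Big(\frac12+\eta\Big)^{m+j}\le2\binom{m+j}{j}\prod_{i=1}^m\frac{\lfloor r/2\rfloor+i}{r+i}\le2\binom{m+j}{j}\Big(\frac{1+\eta}2\Big)^m.\tag{3}$$

We have $(1+2\eta)/(1+\eta)\ge e^{2\eta/3}$. With $s=\eta/3$, we also have

$$\binom{m+j}j\le s^{-j}(1+s)^{m+j}\le e^{\eta m/3}(4/\eta)^j.$$

Hence (3) gives $e^{\eta m/3}\le2(8/\eta)^j<(8/\eta)^q$. This contradicts $q\ln(8/\eta)\le\eta^2r/6\le\eta m/3$. □

## 3. Main results

Our algorithms are built from routines that keep querying until their caller stops them. A routine either *retains* an answer or *offers* it to its caller. An answer that is retained and later discarded still counts as retained.

### 3.1. The variational inequality

Assume (A1), and let the oracle return $F(x)$. Put $\delta=\varepsilon/4$. For an answer $v$ at a point $x\in C$, define

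$$G(x,v)=\max_{y\in C}\langle v,x-y\rangle,\qquad P(x,v)=\{y\in C:\langle v,y-x\rangle\le0\}.$$

The answer is a *claim* if $G(x,v)\le\varepsilon$. Thus a true claim shows that $x$ satisfies (1). For a compact convex set $D\subset C$ and $\tau\in(0,\delta)$, the answer is a *$(D,\tau)$-witness* if it is a claim or if

$$\operatorname{dist}(x,D)\le\delta\quad\text{and}\quad\operatorname{dist}(D,P(x,v))\ge\delta-\tau.\tag{4}$$

These properties can be checked from the answer alone.

**Algorithm 3.1.** *The routine* Search$(D,\tau)$ *is defined as follows.*

*Case 1: $D=\{c\}$. Let $U=\{y\in C:\|y-c\|\le\delta\}$, and let $u(v)$ be a minimizer of $\langle v,\cdot\rangle$ on $U$. Start with an empty stack and repeat Steps 1 and 2.*

*Step 1. If the stack is empty, query $x=c$. Otherwise query $x=u(v')$, where $(x',v')$ is the top entry. Let $v$ be the answer.*

*Step 2. If $(x,v)$ is a $(D,\tau)$-witness, offer it and leave the stack unchanged. Otherwise retain it. In that case, push it if the stack is empty or $\|v-v'\|\le\|x-x'\|$, and if not, discard it together with the top entry.*

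*Case 2: $\dim D\ge1$. Put $\gamma=\delta\tau^2/64$, and let $B$ be the integer specified below. Start with the uniform measure on $D$ and repeat the following round.*

*Step 1. Apply Lemma 2.5 to the current measure, within the affine hull of $D$, to obtain $A$. Start a new copy of* Search$(D\cap A,\gamma/2)$.

*Step 2. Retain what this copy retains. When it offers a $(D,\tau)$-witness, offer that answer in turn. Retain each of its other offers as a cut. A cut $(x,v)$ hits the points $y\in D$ with $\operatorname{dist}(y,P(x,v))>\delta-\gamma$.*

*Step 3. After $B$ cuts, stop the copy. Update the measure with the loss $\ell(y)$ equal to the fraction of these cuts that hit $y$.*

The set $D\cap A$ is nonempty by Lemma 2.5, because $D$ has measure one.

The recursion starts at level $0$ with $D=C$ and $\tau_0=\delta/2$. At level $i$ its parameters are $\tau_i$ and $\gamma_i=\delta\tau_i^2/64$, where $\tau_{i+1}=\gamma_i/2$. Every domain at level

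$$H=\lfloor\kappa^{-1}\ln d\rfloor+1$$

is a point, since $(1-\kappa)^Hd<1$. Define

$$T_H=2+\log\frac1{\varepsilon\tau_H},\qquad T_i=\frac{13d}{\eta^2}\ln\frac1{\gamma_i}\cdot T_{i+1},\qquad\lambda=\frac{(1+\eta)^2}{1/2-\eta}.\tag{5}$$

At level $i<H$ we take $B=\lceil T_{i+1}/\eta\rceil$.

**Proposition 3.1.** *The following statements hold.*

(i) *In Case 1, the stack never has more than $2+\log(1/(\varepsilon\tau))$ entries.*

(ii) *In Case 2, every cut, true or false, hits a set of current measure at least $1/2-\eta$.*

(iii) *In Case 2, there is $c^*\in D$ such that no true cut hits a point of $D$ within distance $\gamma$ of $c^*$.*

*Proof.* (i) Let $(x,v)$ be a stack entry and let $u=u(v)$. The entry is not a claim, so $\langle v,x-w\rangle>\varepsilon$ for some $w\in C$. Since $x,u\in U$, we get $\langle v,u-w\rangle>\varepsilon-2\delta=2\delta$.

The point $c$ satisfies the ball constraint strictly. Hence there is a multiplier $\mu\ge0$ with $\mu(\|u-c\|-\delta)=0$ and

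$$\langle v+2\mu(u-c),y-u\rangle\ge0,\quad\forall y\in C.$$

Taking $y=w$ gives $2\mu\delta>2\delta$. Thus $\mu>1$ and $\|u-c\|=\delta$, and therefore

$$\langle v,y-u\rangle\ge2\mu\langle c-u,y-u\rangle\ge\|y-u\|^2,\quad\forall y\in U.$$

Let $(x',v')$ be the entry just below $(x,v)$. Adding this inequality for the two entries and using the test in Step 2, we obtain

$$\|u(v)-x\|=\|u(v)-u(v')\|\le\tfrac12\|v-v'\|\le\tfrac12\|u(v')-x'\|.$$

So the residual $\|u(v)-x\|$, which is at most $1$, is at least halved from each entry to the next.

It remains to show that every entry has residual greater than $\varepsilon\tau$. Suppose not. For $y\in P(x,v)$, the point $y'=y+\tau(w-y)\in C$ satisfies

$$\langle v,y'-x\rangle<-\varepsilon\tau\le\langle v,u-x\rangle.$$

Hence $y'\notin U$ and $\|y-c\|>\delta-\tau$. Then (4) holds, and the answer would have been offered.

(ii) The points of $D$ that are not hit form a compact convex set. A cut is a $(D\cap A,\gamma/2)$-witness and is not a claim. By (4), it hits every point of $D\cap A$. Now apply Lemma 2.5.

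(iii) Let $x^*$ be given by Lemma 2.1 for the set $D^\delta=\{x\in C:\operatorname{dist}(x,D)\le\delta\}$, and put $c^*=proj_D[x^*]$. Let $(x,F(x))$ be a true cut and let $P=P(x,F(x))$. By (4) for $D\cap A$, we have $x\in D^\delta$, so pseudomonotonicity gives $x^*\in P$.

Put $p=proj_P[c^*]$ and $\rho=\|c^*-p\|\le\delta$. It suffices to prove $\rho\le\delta-2\gamma$. Suppose that $\rho>\delta-2\gamma\ge\delta/2$. The projection inequality gives

$$\|x^*-p\|^2\le\|x^*-c^*\|^2-\rho^2\le4\delta\gamma.$$

For $c\in D$ we have $\langle c^*-x^*,c-c^*\rangle\ge0$, and so $\langle c^*-p,c-c^*\rangle\ge-2\sqrt{\delta\gamma}$. For $y\in P$ we have $\langle c^*-p,p-y\rangle\ge0$. Therefore

$$\rho\|c-y\|\ge\langle c^*-p,c-y\rangle\ge\rho^2-2\sqrt{\delta\gamma}.$$

It follows that

$$\operatorname{dist}(D,P)\ge\delta-2\gamma-4\sqrt{\gamma/\delta}\ge\delta-\tau.$$

The answer is then a $(D,\tau)$-witness, so it is not a cut. This is a contradiction. □

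The next proposition shows that the cost $\lambda$ of a false answer is the same at all levels.

**Proposition 3.2.** *Suppose that, at some moment, a copy of* Search *at level $i$ has retained $n$ answers, of which $k$ are false. Then $n\le\lambda k+T_i$.*

*Proof.* In Case 1, each discarded pair violates the Lipschitz condition and so contains a false answer. These pairs are disjoint. Proposition 3.1(i) gives $n\le2k+T_H\le\lambda k+T_i$. In particular, the assertion holds at level $H$.

For Case 2 we use downward induction on $i$. Let $R$ rounds be complete. Let $k_1$ count the false cuts, and let $k_2$ count the false answers retained by the copies at level $i+1$. Then $k=k_1+k_2$.

By Proposition 3.1(ii) and (iii), Lemma 2.4 applies with $t=1/2-\eta$ and $L=k_1/B$. Hence

$$R+1\le\frac{(1+\eta)k_1}{(1/2-\eta)B}+\frac{5d}\eta\ln\frac1{\gamma_i}.$$

There have been at most $R+1$ copies and at most $B(R+1)$ cuts. By the induction hypothesis,

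$$n\le(B+T_{i+1})(R+1)+\lambda k_2.$$

Finally, $B+T_{i+1}\le(1+\eta)B\le5T_{i+1}/(2\eta)$. Thus $n\le\lambda k_1+T_i+\lambda k_2$. □

**Theorem 3.1.** *For every $\alpha<1/2$ there are a constant $c_\alpha$ and a deterministic algorithm with the following property. Let (A1) hold and let*

$$N\ge\big(2d\log(2/\varepsilon)\big)^{c_\alpha\log 2d}.$$

*If at most $\alpha N$ of the first $N$ evaluations of $F$ are false, then the point held by the algorithm after these evaluations satisfies (1).*

*Proof.* Choose $\eta$, depending only on $\alpha$, such that $\lambda\alpha<1$.

Step 1. The algorithm.

Run Search$(C,\delta/2)$. Since $\operatorname{dist}(C,P(x,v))=0$, all its offers are claims. When a claim at $x$ is offered, suspend the search, hold $x$, and set a counter to $1$. Then query $x$ repeatedly, as in the majority vote of [2]. Each claim raises the counter by one, and each other answer lowers it by one. If the counter reaches zero, release $x$ and resume the search.

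Step 2. If no point satisfying (1) is held at time $N$, then $N\le T_0/(1-\lambda\alpha)$.

Each answer that lowered the counter can be paired with a distinct claim at the same point. Every such pair contains a false answer. Any unpaired claims concern the point now held, so they are all false. Hence at least half of the answers not retained by Search are false. Since $\lambda>2$, Proposition 3.2 gives $N\le\lambda\alpha N+T_0$.

Step 3. The size of $T_0$.

The numbers $\sigma_i=\delta\tau_i/128$ satisfy $\sigma_{i+1}=\sigma_i^2$ and $\sigma_0=\varepsilon^2/4096$. So every logarithm in (5) is $O(2^H\log(2/\varepsilon))$, and

$$T_0\le\big(c\,\eta^{-2}d\,2^H\log(2/\varepsilon)\big)^{H+1}$$

with an absolute constant $c$. We have $H+1=O_\alpha(\log2d)$ and $2^H\le2d^{1/\kappa}$. Therefore, for $c_\alpha$ large enough, the assumed bound on $N$ implies $N>T_0/(1-\lambda\alpha)$. □

### 3.2. Common solutions

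Assume (A1)-(A3), and let the oracle return the pair $(F(x),\psi(x))$. We write $(v,g)$ for a reported pair. Since $\psi$ may be discontinuous, one answer no longer suffices to certify a solution.

Fix the number $N$ of calls, and put

$$\gamma=\frac\varepsilon{8N},\qquad\theta_s=-\frac\varepsilon4-s\gamma\quad(1\le s\le N),\qquad T=1+\frac{d(d+1)}\eta\ln\frac1\gamma,\qquad B=\lceil T/\eta\rceil.$$

**Algorithm 3.2.** *For $z\in C$, put $b(w)=z+\frac\varepsilon8(w-z)$. The routine* Test$(z)$ *keeps a list of records, initially empty, and a current measure on $C$, initially uniform. When the answer $(v,g)$ to call number $s$ is recorded, the measure is updated with the indicator loss of the set*

$$\{y\in C:\langle g,y-z\rangle>\theta_s\}.\tag{6}$$

*This update is never undone, even if the record is deleted. With $s$ denoting the number of the next call, the routine proceeds as follows.*

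*Step 1. Let $w$ be a centerpoint of the current measure. If no record on the list satisfies $\langle g,w-z\rangle>\theta_s$, go to Step 2. Otherwise repeat the query of one such record. If the answer is the same, record it as a further entry. If not, discard it and delete that one record. Return to Step 1.*

*Step 2. Query $x=b(w)$ and obtain $(v,g)$. If $\langle g,w-z\rangle\le\theta_s$, offer the answer with normal $g$ and return to Step 1. Otherwise, if $G(x,v)\le3\varepsilon/4$, record the answer and return to Step 1. In the remaining case go to Step 3.*

*Step 3. Choose $w'\in C$ with $\langle v,x-w'\rangle>3\varepsilon/4$, and query $b(w')$ repeatedly. As long as the answer $(v',g')$ satisfies $\langle v',w'-z\rangle\le-\varepsilon/4$, offer it with normal $v'$. At the first failure, discard that answer together with the one from Step 2, and return to Step 1.*

*The main algorithm keeps its own measure on $C$, initially uniform. In each round it takes a centerpoint $z$ of this measure and runs a new copy of* Test$(z)$ *until $B$ offers have been made. It then updates its measure with the loss $\ell(y)$ equal to the fraction of the offered normals $a$ with $\langle a,y-z\rangle\ge0$. After $N$ calls it outputs the current $z$.*

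**Proposition 3.3.** *Suppose that* Test$(z)$ *has retained $n$ answers, of which $k$ are false. If it has just made an offer, or if $z$ violates (1) or (2), then*

$$n\le(1+\eta)(d+2)k+T.$$

*Proof.* Let $m$ be the number of records ever made. Let $p$ and $p'$ be the numbers of pairs discarded in Steps 1 and 3, and let $f$ be the number of false records still on the list. Then $n\le m+p+2p'+1$.

A pair from Step 1 consists of two different answers to one query, so it contains a false answer. So does a pair from Step 3, because two true answers would give

$$\langle F(b(w')),z-w'\rangle\ge\langle F(x),x-w'\rangle-\varepsilon/4>\varepsilon/2.$$

Hence $k\ge p+p'+f$.

Each set (6) contains the intersection of $C$ with a closed half-space containing the current centerpoint. Its current measure is therefore at least $1/(d+1)$. We claim that the total loss is at most $p+f$ within distance $\gamma$ of some point of $C$. Deleted records contribute at most $p$, so we consider the records on the list.

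Case 1. An offer has just been made. Let $w$ and $s$ refer to the last execution of Step 2. Every record on the list was made at a call $s'<s$ and satisfies $\langle g,w-z\rangle\le\theta_s\le\theta_{s'}-\gamma$. It contributes no loss within distance $\gamma$ of $w$.

Case 2. There is $w^*\in C$ with $\varphi(z,w^*)<-\varepsilon$. A true record at a point $x$ has $\|x-z\|\le\varepsilon/8$. For $\|y-w^*\|\le\gamma$, condition (A2) gives

$$\langle g,y-z\rangle\le\varphi(x,w^*)+\varepsilon/8+\gamma<-5\varepsilon/8<\theta_N.$$

So only false records contribute near $w^*$.

Case 3. The point $z$ violates (1). Then $G(x,F(x))>3\varepsilon/4$ whenever $\|x-z\|\le\varepsilon/8$, so every record is false.

This proves the claim. Lemma 2.4 now gives $m\le(1+\eta)(d+1)(p+f)+T-1$, and the assertion follows. □

**Theorem 3.2.** *Let (A1)-(A3) hold, and let at most $K$ of the $N$ answers be false. If*

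$$N>(1+\eta)^2(d+2)K+\frac{25d^4}{\eta^3}\ln^2\frac{8N}\varepsilon,\tag{7}$$

*then the output of Algorithm 3.2 satisfies both (1) and (2). In particular, for $\beta\in(0,1)$, a fraction $(1-\beta)/(d+2)$ of false answers is tolerated for all $N$ above a bound polynomial in $d$, $1/\beta$ and $\log(2/\varepsilon)$.*

*Proof.* Step 1. The number of rounds.

An offered normal $a$ comes from a point $x=b(w)$ for some $w\in C$ with $\langle a,w-z\rangle\le-\varepsilon/4$. Hence $\langle a,x-z\rangle\le-\varepsilon^2/32$. If the answer is true, then (A2) and (A3) give $\langle a,x^\circ-x\rangle\le0$, and so

$$\langle a,y-z\rangle<0\quad\text{whenever }\|y-x^\circ\|\le\varepsilon^2/64.$$

Let $R$ rounds be complete, and let $k_1$ offers be false. Since each $z$ is a centerpoint, Lemma 2.4 yields

$$R\le(d+1)\Big(\frac{(1+\eta)k_1}B+\frac d\eta\ln\frac{64}{\varepsilon^2}\Big).\tag{8}$$

Step 2. The number of calls.

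Suppose that the output violates (1) or (2). Proposition 3.3 then applies to the last copy of Test. It also applies to all earlier copies, since they ended with an offer. If $k_2$ retained answers are false, then

$$N\le(B+T)(R+1)+(1+\eta)(d+2)k_2.$$

With $\Lambda=\ln(8N/\varepsilon)$, we have

$$B+T\le(1+\eta)B\le\frac{5d^2\Lambda}{\eta^2},\qquad1+\frac{d(d+1)}\eta\ln\frac{64}{\varepsilon^2}\le\frac{5d^2\Lambda}\eta.$$

Together with (8) and $k_1+k_2\le K$, this contradicts (7).

For the last assertion take $\eta=\beta/4$, so that $(1+\eta)^2(1-\beta)\le1-7\beta/16$. □

### 3.3. Sharpness of the thresholds

**Theorem 3.3.** *Let $C$ be the ball of radius $1/2$ about the origin, and let up to $K$ of the $N$ answers be false.*

(i) *If $\varepsilon<1/2$ and $N\le2K$, no deterministic algorithm guarantees (1), even for constant operators.*

(ii) *If $\varepsilon<1/(2d+2)$ and $N\le(d+2)K+d$, no deterministic algorithm guarantees (2). This holds even when $F=0$, $\varphi(x,y)=h(y)-h(x)$ with $h$ convex and $1$-Lipschitz, and the oracle also returns $h(x)$.*

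*A randomized algorithm fails on some instance with probability at least $1/2$ in* (i) *and at least $1/(d+2)$ in* (ii).

*Proof.* Say that an instance *survives* if at most $K$ answers are false for it. In each part we give instances with pairwise disjoint sets of $\varepsilon$-solutions, and an answering rule under which two of them survive.

(i) Take $F\equiv e$ and $F\equiv-e$ for a unit vector $e$. Then $G(x,e)+G(x,-e)=1$ for all $x\in C$. Answer $e$ to the first $K$ calls and $-e$ afterwards.

(ii) Let $u_0,\dots,u_d$ be unit vectors with $\sum_ju_j=0$ and $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$. Consider the $d+2$ functions

$$h(x)=\max_j\langle u_j,x\rangle,\qquad h_i(x)=\max_{j\ne i}\langle u_j,x\rangle\quad(0\le i\le d).$$

For each function, $\psi(x)$ is the maximizing vector of smallest index. Condition (2) says that $x$ is an $\varepsilon$-minimizer.

We have $\min_Ch=0$ and $h_i(u_i/2)=-1/(2d)$. Since $\max(h_i,h_j)=h\ge0$ for $i\ne j$, no point is an $\varepsilon$-minimizer of both $h_i$ and $h_j$. If $h(x)\le\varepsilon$, then

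$$h_i(x)\ge-\frac{\langle u_i,x\rangle}d\ge-\frac\varepsilon d>\varepsilon-\frac1{2d}.$$

So the $d+2$ sets of $\varepsilon$-minimizers are pairwise disjoint.

If the answer for $h$ at $x$ uses $u_i$, then it is also the correct answer for every $h_j$ with $j\ne i$. Answer according to $h$ until doing so would eliminate the last surviving $h_i$. From then on, answer according to that $h_i$. If the switch never occurs, $h$ and some $h_i$ survive. If it occurs, at least $d(K+1)+K$ calls have preceded it. At most $K$ calls remain, so again $h$ and $h_i$ survive.

For a randomized algorithm and a fixed instance, the adversary follows the same rule while the budget allows and answers truthfully afterwards. For every choice of the random bits, the output is wrong for at least one surviving instance. Averaging over the instances gives the stated probabilities. □

**Remark 3.1.** The constant $1/(d+2)$ refers to the oracle of Section 3.2. Suppose that a call at $(x,y)$ may also return $\varphi(x,y)$ and a subgradient of $\varphi(x,\cdot)$ at $y$. In the construction above, an answer for $h$ is then false for at most two of the $h_i$. So the threshold for this richer oracle lies between $1/(d+2)$ and $2/(d+1)$. Certifying a point through subgradients at nearby points, as Test does, goes back to Goldstein [6].

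**Remark 3.2.** In the notation of [7, Algorithm 3.1], take $C=[-1,1]$, $\varphi(x,y)=|y|-|x|$, $v^k=1/2$, $\varpi_k=1/4$, $\eta=\delta=1/2$, $\beta_k=1$ and $\varsigma_k=12/13$. Then $y^k=1/4$, $z^k=3/8$ and $u^k=-1$. For every $x^k\in(0,1)$, the set $C_{k+1}$ excludes the only solution $0$. The reason is that estimate (25) of [7] uses $\varsigma_k$ where (24) provides $\eta_k$.

**Remark 3.3.** We do not bound the arithmetic cost of finding centerpoints or the subspaces of Lemma 2.5. We also leave open whether the exponent $c_\alpha\log2d$ in Theorem 3.1 can be made independent of $d$.

## REFERENCES

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] R.S. Boyer and J S. Moore, *MJRTY: a fast majority vote algorithm*, in: Automated Reasoning, Kluwer, 1991, 105–117.

[3] B. Bukh, J. Matoušek and G. Nivasch, *Stabbing simplices by points and flats*, Discrete Comput. Geom., **43**(2010), 321–338.

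[4] Y. Cai et al., *Efficient online inverse optimization with $O(d)$ regret*, arXiv:2609.13440.

[5] K.L. Clarkson and P.W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., **4**(1989), 387–421.

[6] A.A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., **13**(1977), 14–22.

[7] W. Guo, Y. Yu and Z. Zhu, *Projection subgradient algorithms for solving pseudomonotone variational inequalities and pseudomonotone equilibrium problems*.

[8] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math., **115**(1966), 271–310.

[9] A. Krishnamurthy, T. Lykouris, C. Podimata and R. Schapire, *Contextual search in the presence of irrational agents*, Proc. STOC, 2021.

[10] N. Littlestone and M.K. Warmuth, *The weighted majority algorithm*, Inform. and Comput., **108**(1994), 212–261.

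[11] A. Magazinov and A. Pór, *An improvement on the Rado bound for the centerline depth*, Discrete Comput. Geom., **59**(2018), 477–505.

[12] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika, **17**(1970), 179–184.

[13] R. Paes Leme, C. Podimata and J. Schneider, *Corruption-robust contextual search through density updates*, Proc. COLT, 2022.

[14] R. Rado, *A theorem on general measure*, J. London Math. Soc., **21**(1946), 291–300.

[15] R.L. Rivest, A.R. Meyer, D.J. Kleitman, K. Winklmann and J. Spencer, *Coping with errors in binary search procedures*, J. Comput. System Sci., **20**(1980), 396–404.

[16] J. Spencer and P. Winkler, *Three thresholds for a liar*, Combin. Probab. Comput., **1**(1992), 81–93.

[17] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276–286.

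[18] U. Wagner and E. Welzl, *A continuous analogue of the upper bound theorem*, Discrete Comput. Geom., **26**(2001), 205–219.
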